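# Exponential Oscillation of Monotone Cubic B-Splines and Depth Lower Bounds for Their Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Fan, Li and Liu proposed to replace the repeated fitting of monotone cubic B-splines by one forward pass through a neural-network generator. We study how accurate such a generator can be. Consider $n$ observations, $J$ basis functions and a fixed penalty $\lambda\ge0$, and put $d=\min\{J,(n/\lambda)^{1/4}\}$. For every regular choice of knots and design points, we construct data on which one fitted coefficient oscillates exponentially many times in $d$ while a single response moves in one direction. It follows that a ReLU generator of depth $L$ and width $w\ge J$ has worst-case error at least $w^{-CL}$ on bounded data, unless $w^L\ge2^{cd}$. For $\lambda\le n/J^4$, width at most $J^4$ and $2^{-J}\le\varepsilon\le1/2$, the least depth attaining error $\varepsilon$ is $\log(1/\varepsilon)$ up to a factor $O(\log J)$ in either direction. Isotonic regression, by contrast, is computed exactly at logarithmic depth. We also give a weaker lower bound on the average error under the parametric bootstrap, for $\lambda=0$, $J\asymp n^{1/3}$ and curves whose slope is bounded above and away from zero.

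## 1 Introduction

Monotone curves are often fitted by expanding them in B-splines and requiring the coefficients to be ordered, which is equivalent to the I-spline method of Ramsay (1988). Each fit is a quadratic program, and a bootstrap confidence band needs thousands of fits. Building on Shin et al. (2022), Wang et al. (2023) proposed to train a multi-layer perceptron, followed by a sort, that maps the data directly to the fitted coefficients. They reported close agreement with a conic solver, but did not determine how far the agreement can be improved.

There are reasons to expect a small network to be exact when the penalty is fixed. The unconstrained spline is linear in the data. Isotonic regression has a max–min formula (Barlow et al., 1972), which is a ReLU network of logarithmic depth. The monotone spline is also piecewise linear in the data, so some ReLU network represents it (Arora et al., 2018), and its Gram matrix is banded and well conditioned. We show that the expectation is nevertheless false.

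Exponentially long paths in optimization go back to Klee and Minty (1972). They are known for positive definite complementarity problems (Fathi, 1979), parametric linear programs (Murty, 1980), including sparse ones (Gärtner et al., 2013), support vector machines (Gärtner et al., 2012) and the lasso (Mairal and Yu, 2012). Li et al. (2026) encode any ReLU network in a parametric quadratic program. All these constructions choose the matrix of the problem. Our construction uses the same idea of repeated doubling, but the matrix is given. Only the responses are chosen, and the result holds for every regular design, including the equally spaced one.

To pass from oscillation to depth we use the counting argument of Telgarsky (2016). His depth separation, like the recent ones of Safran (2026) and Krishnan and Mossel (2026), concerns a target built for the purpose. The lower bound of Yarotsky (2017) uses the curvature of a smooth target and does not apply to a piecewise linear one. To our knowledge, neither exponential oscillation in the responses nor a depth lower bound was known for monotone spline regression.

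The mechanism is overshoot. Suppose that the data ask the spline to stay at some level on a short window. If the spline enters the window above that level, monotonicity keeps it there. If it enters below, it climbs and overshoots. The exit level is therefore a V-shaped function of the entry level, and consecutive windows compose these functions.

Section 2 states the oscillation theorem. Section 3 gives lower and upper bounds for generators, and Section 4 treats bootstrap samples. Section 5 discusses limitations. All proofs are in the Supplementary Material.

## 2 Oscillation of Monotone Cubic B-splines

### 2.1 Preliminary

Let $0=\xi_0<\dots<\xi_{K+1}=1$, and set $\xi_i=0$ for $i<0$ and $\xi_i=1$ for $i>K+1$. Cell $i$ is $(\xi_{i-1},\xi_i]$, with $0$ added to the first cell. Let $B_1,\dots,B_J$, $J=K+4$, be the cubic B-splines, so that $B_i,\dots,B_{i+3}$ are those not vanishing on cell $i$. Write $\mathbf b(x)=(B_j(x))_{j\le J}$, and let $\mathbf B$ have rows $\mathbf b(x_i)^T$ for design points $x_1,\dots,x_n\in[0,1]$. The estimator of Wang et al. (2023) is

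$$
\hat\gamma(\mathbf y)=\mathop{\rm argmin}_{\gamma_1\le\dots\le\gamma_J}\ \|\mathbf y-\mathbf B\gamma\|_2^2+\lambda\gamma^T\boldsymbol\Omega\gamma,\qquad \Omega_{jk}=\int_0^1B_j''B_k''. \tag{1}
$$

We call the knots and design *regular* if the following assumptions hold for a constant $\kappa\ge1$.

**Assumption 1 (Quasi-uniform knots).** Every cell has length between $1/(\kappa J)$ and $\kappa/J$.

**Assumption 2 (Well-spread design).** For every cell $I$ and every polynomial $p$ of degree at most three,
$$
\kappa^{-1}\int_Ip^2\le\frac1n\sum_{x_i\in I}p(x_i)^2\le\kappa\int_Ip^2 .
$$

Assumption 2 follows by integration by parts from the usual design condition of Zhou et al. (1998). That condition asks the empirical distribution function to be uniformly within $o(1/J)$ of one whose density is bounded above and away from zero.

Throughout, $c$ and $C$ denote positive constants depending only on $\kappa$, which may change from line to line. We put
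$$
d=\min\{J,(n/\lambda)^{1/4}\},
$$
the familiar order of the effective degrees of freedom of the unconstrained smoother. Thus $d=J$ whenever $0\le\lambda\le n/J^4$.

Let $\mathbf M=(\mathbf B^T\mathbf B+\lambda\boldsymbol\Omega)/n$. For $f=\sum_j\gamma_jB_j$, stability of the B-spline basis gives $\int f^2\asymp\|\gamma\|_2^2/J$ (de Boor, 2001). Markov's inequality on each cell gives $\int (f'')^2\le CJ^4\int f^2$. Hence

$$
\frac cJ\|\gamma\|_2^2\le\frac1n\|\mathbf B\gamma\|_2^2\le\frac CJ\|\gamma\|_2^2,\qquad \gamma^T\mathbf M\gamma\le\frac CJ\Big(\frac Jd\Big)^4\|\gamma\|_2^2. \tag{2}
$$

We have $\hat\gamma(\mathbf y)=\Gamma(\mathbf B^T\mathbf y/n)$, where $\Gamma(z)$ minimizes $\mathcal L_z(\gamma)=\gamma^T\mathbf M\gamma-2z^T\gamma$ over ordered vectors. Write $\delta_j=\gamma_j-\gamma_{j-1}$. Then $\gamma=\Gamma(z)$ if and only if there are multipliers $\eta_j$, with $\eta_1=\eta_{J+1}=0$, such that

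$$
(\mathbf M\gamma-z)_j=\eta_j-\eta_{j+1}\ \ (1\le j\le J),\qquad \delta_j\ge0,\ \ \eta_j\ge0,\ \ \delta_j\eta_j=0\ \ (2\le j\le J). \tag{3}
$$

The *tie pattern* of a fit is $\{j:\delta_j=0\}$. By (3), the data with a given tie pattern form a convex set on which $\hat\gamma$ is affine.

### 2.2 Moving a Single Response

**Theorem 1.** *Under Assumptions 1 and 2, there is $\theta=\theta(\kappa)\in(0,1/2)$ with the following property. Let $\lambda\ge0$, let $1\le m\le cd$ be an integer, and let $x_i\le1/2$ be a design point. Then there are an index $j$, numbers $t_0<\dots<t_{2^m}$, and a line segment $\mathbf y(t)\in[-1,1]^n$, $t_0\le t\le t_{2^m}$, such that*
$$
\hat\gamma_j(\mathbf y(t_r))\ge0\quad(r\text{ even}),\qquad \hat\gamma_j(\mathbf y(t_r))\le-cJ^{-4}\theta^m\quad(r\text{ odd}).
$$
*The same path of fits is obtained by starting from $\mathbf y(t_0)$ and increasing only the $i$-th response, which may then leave $[-1,1]$.*

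In isotonic regression, every fitted value is a non-decreasing function of every response. Theorem 1 shows that smoothing can replace this by exponentially many reversals.

**Remark 1.** The segment meets at least $2^m$ of the $2^{J-1}$ tie patterns. For $\lambda\le n/J^4$, the largest number of patterns on a line is therefore $2^{\Theta(J)}$. A homotopy that updates the fit after a change in one response, one pattern at a time, takes exponentially many steps in the worst case. The amplitude has to decay exponentially in $m$, because $\hat\gamma$ is Lipschitz.

The construction is local. For a set $\Lambda$ of consecutive indices, call $z$ *degenerate on $\Lambda$* if the solution of (3) has $\delta_j=\eta_j=0$ whenever $j-1,j\in\Lambda$.

**Proposition 1.** *Under Assumptions 1 and 2, there are an integer $\ell_0\ge1$ and $\theta\in(0,1/2)$, depending only on $\kappa$, such that the following holds with $\ell=\lceil\ell_0J/d\rceil$. Let $m\ge1$, let $\Lambda\subseteq\{1,\dots,J\}$ consist of $3\ell(m+1)+4$ consecutive indices, and let $x_*$ be a design point in cell $\min\Lambda$. Suppose that $z$ is degenerate on $\Lambda$, and let $\rho>0$.*

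*Then there are an index $j_*$, a level $a$, numbers $t_0<\dots<t_{2^m}$, and vectors $u(t)=u(0)+t\,\mathbf b(x_*)$ supported on $\Lambda$, with $\|u(t)\|_2\le\rho$ on $[t_0,t_{2^m}]$, such that*
$$
\Gamma_{j_*}(z+u(t_r))\ge a\quad(r\text{ even}),\qquad \Gamma_{j_*}(z+u(t_r))\le a-c\rho J^{-3}\theta^m\quad(r\text{ odd}).
$$

## 3 Two Bounds for Generators

A *generator* is a map $G=\mathtt{sort}\circ\mathtt{MLP}:\mathbb R^n\to\mathbb R^J$. The perceptron has $L\ge1$ hidden layers of widths $n_1,\dots,n_L$, an activation $\phi$, and an affine output layer. Its weights are arbitrary real numbers and may depend on the design, the knots and $\lambda$. Lower bounds for such maps thus apply, at each value of $\lambda$, to a generator that also takes $\lambda$ as an input. We measure the error by
$$
\mathrm{Gap}(G,\mathbf y)=\frac1n\|\mathbf BG(\mathbf y)-\mathbf B\hat\gamma(\mathbf y)\|_2^2,\qquad \mathrm{Gap}(G)=\sup_{\mathbf y\in[-1,1]^n}\mathrm{Gap}(G,\mathbf y).
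$$
Condition (3) gives $\hat\gamma^T\mathbf M\hat\gamma=z^T\hat\gamma$, and so $\|\mathbf B\hat\gamma\|_2\le\|\mathbf y\|_2$. On $[-1,1]^n$, the relative gap used by Wang et al. (2023) is therefore at least $\mathrm{Gap}(G,\mathbf y)$.

Suppose that $\phi$ is continuous and consists of at most $q$ polynomial pieces of degree at most $p$, where $p\ge1$. Define
$$
T=q^L\,p^{L(L+1)/2}\,n_1\cdots n_L .
$$
For a ReLU network of width at most $w$, we have $T\le(2w)^L$.

**Theorem 2.** *Under Assumptions 1 and 2, for every $\lambda\ge0$, every generator with a continuous piecewise polynomial activation and $JT\le2^{cd}$ satisfies*
$$
\mathrm{Gap}(G)\ge(JT)^{-C}.
$$
*In particular, an exact generator of this kind has $T>2^{cd}/J$.*

For the upper bound we write an iterative solver as a network, following the idea of Gregor and LeCun (2010).

**Theorem 3.** *Under Assumptions 1 and 2, for every $\lambda\ge0$ and $0<\varepsilon\le1/2$, there is a ReLU generator with $\mathrm{Gap}(G)\le\varepsilon$, width at most $3J^3$, and depth at most $C(J/d)^4\log J\,\log(1/\varepsilon)$.*

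**Corollary 1.** *Under Assumptions 1 and 2, let $0\le\lambda\le n/J^4$ and $2^{-J}\le\varepsilon\le1/2$. Consider generators of width at most $J^4$ with $\mathrm{Gap}(G)\le\varepsilon$.*

- *With the ReLU activation, the least possible depth $L^*$ satisfies*
$$
c\,\frac{\log(1/\varepsilon)}{\log J}\le L^*\le C\log J\,\log(1/\varepsilon).
$$
- *With the sigmoid, tanh, softplus or GELU activation, and weights bounded in absolute value by $2^J$, the depth is at least $c\{\log(1/\varepsilon)/\log J\}^{1/2}$.*

The generator of Theorem 3 is projected gradient descent and needs no training. In the range of Corollary 1, no trained ReLU generator of width at most $J^4$ can improve on its depth by more than a factor $O(\log^2J)$.

## 4 Bootstrap Samples

For confidence bands, Wang et al. (2023) train the generator on Gaussian perturbations of the fitted values. One might hope that these samples avoid the data of Theorem 1. The next result limits that hope for $\lambda=0$ and $J\asymp n^{1/3}$, the setting of their error bound for noisy data.

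**Theorem 4.** *Let Assumptions 1 and 2 hold and let $\lambda=0$. Suppose that $J^3/n$, $\sigma$, and the derivative of a function $f_0$ on $[0,1]$ all lie in $[1/\kappa',\kappa']$. Let $\mathbf Y\sim N(\boldsymbol\mu,\sigma^2\mathbf I)$, where $\sum_i(\mu_i-f_0(x_i))^2\le\kappa'J$. Then every generator with a continuous piecewise polynomial activation and $JT\le2^{cJ}$ satisfies*
$$
\frac1n\mathbb E\Big[\|\mathbf Y-\mathbf BG(\mathbf Y)\|_2^2-\|\mathbf Y-\mathbf B\hat\gamma(\mathbf Y)\|_2^2\Big]\ \ge\ \mathbb E\,\mathrm{Gap}(G,\mathbf Y)\ \ge\ \exp\{-C\log^3(JT)\}.
$$
*Here $c$ and $C$ depend only on $\kappa$ and $\kappa'$.*

**Remark 2.** The left-hand side is the excess training loss. Suppose that the observations come from such an $f_0$ with independent Gaussian errors of fixed variance. Then $\boldsymbol\mu=\hat{\mathbf y}$ and $\sigma=\hat\sigma$ satisfy the hypotheses, for a large enough fixed $\kappa'$, with probability tending to one (Section G). The theorem then holds conditionally on the observations, however the generator is trained.

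## 5 Discussions

The difficulty found here comes from combining smoothness with monotonicity. At a fixed penalty, smoothing alone gives a linear map, and monotonicity alone gives an exact network of logarithmic depth. For regular designs with $\lambda\le n/J^4$, an exact ReLU generator of polynomial width for their combination needs depth of order at least $J/\log J$.

The bounds concern high accuracy and large $d$. The constants have not been optimized, and the results do not conflict with the moderate accuracies observed by Wang et al. (2023). The upper and lower bounds separate when $d$ is much smaller than $J$. We do not know whether the square root in Corollary 1 or the exponent $3$ in Theorem 4 can be improved.

## References

Arora, R., Basu, A., Mianjy, P., & Mukherjee, A. (2018). Understanding deep neural networks with rectified linear units. *ICLR*.

Barlow, R. E., Bartholomew, D. J., Bremner, J. M., & Brunk, H. D. (1972). *Statistical Inference under Order Restrictions*. Wiley.

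de Boor, C. (2001). *A Practical Guide to Splines* (rev. ed.). Springer.

Fathi, Y. (1979). Computational complexity of LCPs associated with positive definite symmetric matrices. *Mathematical Programming*, 17, 335–344.

Gärtner, B., Helbling, C., Ota, Y., & Takahashi, T. (2013). Large shadows from sparse inequalities. arXiv:1308.2495.

Gärtner, B., Jaggi, M., & Maria, C. (2012). An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry*, 3, 168–195.

Gregor, K., & LeCun, Y. (2010). Learning fast approximations of sparse coding. *ICML*.

Klee, V., & Minty, G. J. (1972). How good is the simplex algorithm? In *Inequalities III*, 159–175. Academic Press.

Krishnan, N., & Mossel, E. (2026). Depth lower bounds for ReLU networks with binary inputs. arXiv:2606.18540.

Li, X., Liu, K., & You, K. (2026). APX-hardness of computing Lipschitz constants for multi-parametric quadratic programs. arXiv:2606.03862.

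Mairal, J., & Yu, B. (2012). Complexity analysis of the lasso regularization path. *ICML*.

Murty, K. G. (1980). Computational complexity of parametric linear programming. *Mathematical Programming*, 19, 213–219.

Ramsay, J. O. (1988). Monotone regression splines in action. *Statistical Science*, 3, 425–441.

Safran, I. (2026). Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877.

Shin, M., Wang, S., & Liu, J. S. (2022). Generative multiple-purpose sampler for weighted M-estimation. arXiv:2006.00767.

Telgarsky, M. (2016). Benefits of depth in neural networks. *COLT*. arXiv:1602.04485.

Trefethen, L. N. (2013). *Approximation Theory and Approximation Practice*. SIAM.

Wang, L., Fan, X., Li, H., & Liu, J. S. (2023). Monotone cubic B-splines with a neural-network generator. arXiv:2307.01748.

Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94, 103–114.

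Zhou, S., Shen, X., & Wolfe, D. A. (1998). Local asymptotics for regression splines and confidence regions. *Annals of Statistics*, 26, 1760–1782.

# Supplementary Material

## A Basic Property of Ramps

For $2\le j\le J$, define the *ramp* $I_j=B_j+\dots+B_J$. It rises from $0$ to $1$, and $I_j'$ is a positive multiple of the quadratic B-spline with knots $\xi_{j-4},\dots,\xi_{j-1}$. Every spline can be written as $f=\gamma_1+\sum_j\delta_jI_j$.

For a union $W$ of consecutive cells, put
$$
\langle f,g\rangle_W=\frac1n\sum_{x_i\in W}f(x_i)g(x_i)+\frac\lambda n\int_Wf''g''.
$$
By Assumption 2, this is an inner product on splines restricted to $W$. We omit the subscript when $W=[0,1]$, so that $\|f\|^2=\gamma^T\mathbf M\gamma$.

Let $\ell=\lceil\ell_0J/d\rceil$ and $h=\ell/J$, so that $\ell_0/d\le h\le2\ell_0/d$. A *window* $W$ consists of $3\ell$ consecutive cells. Let $\mathcal S(W)$ be the set of $j$ for which $\xi_{j-4},\dots,\xi_{j-1}$ are distinct and lie in the closure of $W$. The following lemma is the source of the overshoot.

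**Lemma 1.** *There are $\ell_0$ and $0<c_1\le C_1$, depending only on $\kappa$, such that for every window $W$ some convex combination $g$ of the ramps $I_j$, $j\in\mathcal S(W)$, satisfies*

1. $c_1h\le\langle1,g\rangle_W\le\|1\|_W^2\le C_1h$ *and* $\|1-g\|_W^2\le C_1h$;
2. $\langle1-I_j,g\rangle_W\ge c_1h$ *for every* $j\in\mathcal S(W)$.

*Proof.* Let $\zeta_0<\zeta_1<\zeta_2<\zeta_3$ divide $W$ into three groups of $\ell$ cells. Let $g$ be the integral of the quadratic B-spline with these four knots, normalized to rise from $0$ to $1$. Inserting knots expresses a B-spline as a nonnegative combination of the B-splines on the refined knot sequence (de Boor, 2001). Hence $g$ is a convex combination of the required ramps.

On $[\zeta_0,\zeta_1]$,
$$
g(x)=\frac{(x-\zeta_0)^3}{(\zeta_1-\zeta_0)(\zeta_2-\zeta_0)(\zeta_3-\zeta_0)}. \tag{4}
$$
Each group has length between $h/\kappa$ and $\kappa h$. So there are $c_0,C_0>0$, independent of $\ell_0$, such that
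$$
|g''|\le C_0h^{-2},\qquad |g'''|\le C_0h^{-3},\qquad g'''\ge c_0h^{-3}\text{ on }(\zeta_0,\zeta_1),\qquad \frac1n\sum_{x_i\in(\zeta_0,\zeta_1]}g(x_i)\ge c_0h .
$$
The last bound uses $g\ge g^2$ and Assumption 2. Also $\lambda/n\le d^{-4}\le h^4/\ell_0^4$. These facts and Assumption 2 give part 1.

For part 2, put $\omega=1-I_j(\zeta_1)$ and $S=n^{-1}\sum_{x_i\in W}(1-I_j(x_i))g(x_i)$. Since $1-I_j$ is nonnegative and non-increasing, $S\ge c_0h\omega$. Since $I_j'$ vanishes at both ends of $W$, integration by parts gives
$$
\int_W(1-I_j)''g''=\int_WI_j'g'''\ge c_0h^{-3}(1-\omega)-C_0h^{-3}\omega .
$$
Choose the integer $\ell_0$ so that $C_0\ell_0^{-4}\le c_0/2$. Then
$$
\langle1-I_j,g\rangle_W\ge\frac S2+c_0\frac\lambda nh^{-3}(1-\omega).
$$

If $d<J$, then $\lambda/n=d^{-4}\ge h^4/(2\ell_0)^4$. The right-hand side is then at least $ch\omega+ch(1-\omega)=ch$.

If $d=J$, then $\ell=\ell_0$. Formula (4), applied to the knots of $I_j$, shows that $I_j\le\kappa^2/(1+\kappa^2)$ on the first cell of $W$. The integral of $g^2$ over that cell is at least $ch$. Assumption 2 now gives $S\ge ch$. ∎

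## B Proof of Proposition 1

We use two elementary facts about convex functions.

**(F1)** Let $\Phi(\beta,\delta)$ be convex, continuously differentiable, and uniformly strongly convex in $\delta$. Then its minimizer over $\delta\ge0$ is unique and continuous in $\beta$, and the minimum is a convex, continuously differentiable function of $\beta$.

**(F2)** Let $V$ be convex and differentiable, with $0\le V(a-s)-V(a)\le Qs^2$ for all $s\ge0$. Then $0\le-V'(a-s)\le4Qs$ for $s>0$. This follows by evaluating the tangent line at $a-s$ at the points $a$ and $a-2s$.

### B.1 Splitting the problem

Let $E$ be the union of cells $\min\Lambda,\dots,\max\Lambda-3$. It consists of one cell, which contains $x_*$ and ends at $s_0$, followed by windows $W_k=(s_{k-1},s_k]$ for $k=1,\dots,m+1$. Since these windows fit in $[0,1]$, we have $h\le1$ and $\lambda/n\le1$. Let $g_k$ be given by Lemma 1 for $W_k$, and put $\mathcal S_k=\mathcal S(W_k)$.

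Let $f^*$ be the spline with coefficients $\gamma^*=\Gamma(z)$, and let $\eta$ be its multipliers. By degeneracy, $f^*$ is constant on $E$, and $\eta_j=0$ for every ramp that is not constant on $E$.

We have $\Gamma(z+a\mathbf M\mathbf 1)=\Gamma(z)+a\mathbf 1$, so we may assume $f^*=0$ on $E$. We also have $\Gamma(sz)=s\Gamma(z)$ for $s>0$, and scaling preserves degeneracy. It therefore suffices to obtain oscillations of amplitude $\theta^m$ with $\|u(t)\|_2\le CJ^3$, uniformly in $z$.

By (3), every spline $f$ with coefficients $\gamma$ and increments $\delta_j$ satisfies
$$
\mathcal L_z(\gamma)-\mathcal L_z(\gamma^*)=\|f-f^*\|^2+2\sum_j\eta_j\delta_j. \tag{5}
$$
Let $\mathcal T$ index the ramps that are not constant on $E$ and belong to no $\mathcal S_k$. We first work on the face
$$
\mathcal F=\{f:\ \delta_j\ge0\text{ for all }j,\ \ \delta_j=0\text{ for }j\in\mathcal T\},
$$
which contains $f^*$. For $f\in\mathcal F$ we have $f(x_*)=f(s_0)$ and $f(s_m)=\gamma_{j_*}$, where $j_*=\max\mathcal S_m$. Moreover,
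$$
f=f(s_{k-1})+\sum_{j\in\mathcal S_k}\delta_jI_j\qquad\text{on }W_k.
$$

On $\mathcal F$, the right-hand side of (5) splits into a left part on $[0,s_0]$, the terms $\|f\|_{W_k}^2$, and a right part on $(s_{m+1},1]$. The term $2\eta_j\delta_j$ goes to the left part if $I_j=1$ on $E$, and to the right part if $I_j=0$ on $E$. The parts interact only through the values $f(s_k)$.

Let $U(\beta)$ be the minimum of the left part given $f(s_0)=\beta$. Let $V_{m+1}(\beta)$ be the minimum of the right part given $f(s_{m+1})=\beta$, taken to be zero if $s_{m+1}=1$. By (F1), both functions are convex and continuously differentiable. The left part is jointly strongly convex in $\beta$ and its increments, so $U$ is strongly convex. Testing with $f^*+\beta$ gives
$$
0\le U(\beta)\le\beta^2,\qquad 0\le V_{m+1}(\beta)\le\beta^2. \tag{6}
$$

### B.2 Choosing the perturbation

Put $\theta=c_1/(7C_1)$, $a_k=-\theta^k$ for $0\le k\le m$, and $a_{m+1}=0$. Working backwards from $k=m+1$, define
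$$
\pi_k=V_k'(a_k),\qquad \psi_k(\beta)=V_k(\beta)-\pi_k\beta,
$$
and, for $k\ge1$,
$$
V_{k-1}(\beta)=\min\Big\{\|f-a_k\|_{W_k}^2+\psi_k(f(s_k)):\ f=\beta+\sum_{j\in\mathcal S_k}\delta_jI_j,\ \delta\ge0\Big\}. \tag{7}
$$
Let $F_k(\beta)$ be the value at $s_k$ of the minimizer in (7). By (F1), each $V_k$ is convex and continuously differentiable, and each $F_k$ is continuous.

The function $\psi_k$ is minimized at $a_k$ and is non-decreasing to its right. If $\beta\ge a_k$, the constant $f=\beta$ therefore minimizes both terms in (7). Thus
$$
F_k(\beta)=\beta,\qquad V_{k-1}(\beta)=\|1\|_{W_k}^2(\beta-a_k)^2+\psi_k(\beta)\qquad(\beta\ge a_k). \tag{8}
$$
If $\beta\le a_k$, testing with $f=\beta+(a_k-\beta)g_k$ gives
$$
0\le V_{k-1}(\beta)-V_{k-1}(a_k)\le C_1h(a_k-\beta)^2.
$$
By (F2),
$$
0\le-\pi_k\le4C_1h\theta^k\qquad(0\le k\le m). \tag{9}
$$

By (6), $\pi_{m+1}=\psi_{m+1}'(0)=0$. For $0\le k\le m$, differentiating (8) at zero from the right gives
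$$
\psi_k'(0)=2\|1\|_{W_{k+1}}^2|a_{k+1}|+\psi_{k+1}'(0)-\pi_k\le\psi_{k+1}'(0)+5C_1h\theta^k.
$$
Summing the geometric series, we obtain
$$
0\le\psi_k'(0)\le10C_1h\theta^k\qquad(0\le k\le m). \tag{10}
$$
This bounds the feedback of all later windows on window $k$.

### B.3 Overshoot

We claim that
$$
F_k(a_{k-1})\ge0\qquad(1\le k\le m). \tag{11}
$$
Let $f$ minimize (7) at $\beta=a_{k-1}$, and suppose that $b=f(s_k)<0$. Adding a positive multiple of $g_k$ to $f$ is feasible, so
$$
0\le2\langle f-a_k,g_k\rangle_{W_k}+\psi_k'(b). \tag{12}
$$
We have $f-a_k=(b+\theta^k)-\sum_{j\in\mathcal S_k}\delta_j(1-I_j)$ and $\sum_{j\in\mathcal S_k}\delta_j=b+\theta^{k-1}$. Lemma 1 gives
$$
\langle f-a_k,g_k\rangle_{W_k}\le(b+\theta^k)\langle1,g_k\rangle_{W_k}-c_1h(b+\theta^{k-1})\le C_1h\theta^k-c_1h\theta^{k-1}.
$$
The second inequality uses $b<0$ and $\langle1,g_k\rangle_{W_k}\ge c_1h$.

By convexity and (10), $\psi_k'(b)\le10C_1h\theta^k$. The right-hand side of (12) is therefore at most $h\theta^{k-1}(12C_1\theta-2c_1)<0$. This contradiction proves (11).

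### B.4 Doubling

Define the linear functional
$$
P_t(f)=tf(x_*)+\sum_{k=1}^m\big\{2a_k\langle1,f\rangle_{W_k}+\pi_kf(s_k)\big\}.
$$
Let $f_t$ minimize $\mathcal L_z-P_t$ over $\mathcal F$, and put $\beta_k(t)=f_t(s_k)$. Complete the square on each window and minimize from right to left. This shows that
$$
\beta_0(t)=\mathop{\rm argmin}_\beta\{U(\beta)+V_0(\beta)-t\beta\},\qquad \beta_k(t)=F_k(\beta_{k-1}(t)).
$$
These functions are continuous in $t$. Put $t_-=(U+V_0)'(-1)$ and $t_+=(U+V_0)'(0)$. Then $t_-<t_+$, $\beta_0(t_-)=a_0$ and $\beta_0(t_+)=0$. By (6), (F2), (9) and (10), $|t_\pm|\le C$.

We show by induction that, for $0\le k\le m$, there are $2^k+1$ increasing points of $[t_-,t_+]$ at which $\beta_k$ alternates between being nonnegative and being equal to $a_k$. For $k=0$, take $t_-$ and $t_+$.

Suppose that such points exist for $k-1$. By (8) and (11), $\beta_k\ge0$ at all of them. Strictly between two consecutive points, $\beta_{k-1}$ takes the value $a_k\in(a_{k-1},0)$, and there $\beta_k=a_k$ by (8). Adding these $2^{k-1}$ new points completes the induction.

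For $k=m$ we obtain $t_0<\dots<t_{2^m}$ with $\beta_m(t_r)\ge0$ for even $r$ and $\beta_m(t_r)=-\theta^m$ for odd $r$.

### B.5 Removing the restriction to the face

For $t\in[t_-,t_+]$, the functional $P_t$ is a combination of evaluations at points of $E$, with total absolute weight at most $C$. Its coefficient vector is therefore supported on $\Lambda$ and has norm at most $C$. Also $|P_t(I_j)|\le C$ for all $j$.

Comparing $f_t$ with $f^*$, and using (5) and (2), we get
$$
\|f_t-f^*\|^2\le P_t(f_t-f^*)\le C\sqrt J\,\|f_t-f^*\|.
$$
Moreover, $\|I_j\|^2\le1+C(\lambda/n)J^3\le CJ^3$. The derivative of $\mathcal L_z-P_t$ at $f_t$ in the direction $I_j$ thus satisfies
$$
2\eta_j+2\langle f_t-f^*,I_j\rangle-P_t(I_j)\ge-R,\qquad R=CJ^2.
$$

Now add $R\sum_{j\in\mathcal T}\delta_j$ to the objective. This changes nothing on $\mathcal F$, and it makes the derivative at $f_t$ nonnegative in every direction $I_j$ with $j\in\mathcal T$. So $f_t$ minimizes the new objective over all ordered coefficient vectors.

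Define $u(t)$ by
$$
2u(t)^T\gamma=P_t(f)-R\sum_{j\in\mathcal T}\delta_j.
$$
Then $\Gamma_{j_*}(z+u(t))=\beta_m(t)$. Since $j-1,j\in\Lambda$ for $j\in\mathcal T$, the vector $u(t)$ is supported on $\Lambda$. Its norm is at most $C+R\sqrt J\le CJ^3$, and its derivative in $t$ is $\mathbf b(x_*)/2$. Undoing the normalizations of Section B.1 and rescaling $t$ proves the proposition. ∎

## C Proof of Theorem 1

The vector $z=0$ is degenerate on every $\Lambda$, and the level $a$ in the preceding proof is then zero. Counting from the cell containing $x_i\le1/2$, there are at least $J/(2\kappa)$ cells up to the right endpoint. The construction needs $3\ell(m+1)+1\le14\ell_0mJ/d$ cells, so it fits when $m\le d/(28\ell_0\kappa)$.

Apply Proposition 1 with $x_*=x_i$ and $\rho=c/J$, and set
$$
\mathbf y(t)=n\mathbf B(\mathbf B^T\mathbf B)^{-1}u(t).
$$
Then $\hat\gamma(\mathbf y(t))=\Gamma(u(t))$. The rows of $\mathbf B$ are probability vectors, so (2) gives $\|\mathbf y(t)\|_\infty\le CJ\rho\le1$ for small $c$.

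Finally, let $\mathbf e_i$ be the $i$-th unit vector. The vectors $\mathbf y(t_0)+n(t-t_0)\mathbf e_i$ and $\mathbf y(t)$ have the same image under $\mathbf B^T$, and hence the same fit. ∎

## D Proof of Theorem 2

The next lemma is the counting argument of Telgarsky (2016), with the sort taken into account.

**Lemma 2.** *Let $G$ have a continuous piecewise polynomial activation. For every line in $\mathbb R^n$, every index $j$ and every level $a$, the function $G_j-a$ cannot take strictly alternating signs at more than $2JT$ successive points of the line.*

*Proof.* Suppose that all outputs of layer $k-1$ are polynomials of degree at most $p^{k-1}$ on some interval of the line. On that interval, each preactivation of layer $k$ is either constant or meets each breakpoint of $\phi$ at most $p^{k-1}$ times. The interval thus splits into at most $1+(q-1)n_kp^{k-1}\le qn_kp^{k-1}$ subintervals, on each of which the outputs of layer $k$ are polynomials of degree at most $p^k$.

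By induction, the line splits into at most $T/p^L$ intervals on which the $J$ unsorted outputs are polynomials of degree at most $p^L$. Cut again wherever a non-constant one equals $a$. This leaves at most $(T/p^L)(1+Jp^L)\le2JT$ intervals.

In the interior of each interval, every unsorted output minus $a$ has a constant sign in $\{-,0,+\}$. The same is then true of the order statistic $G_j-a$. By continuity, two points with strictly opposite signs have a cut point strictly between them. ∎

Take $m=\lceil\log_2(2JT)\rceil$. Since $JT\ge4$, we have $m\le2\log_2(JT)$. So Theorem 1 applies when $JT\le2^{cd}$ with $c$ small. Let $\alpha=cJ^{-4}\theta^m$ be the amplitude in that theorem.

If $|G_j-\hat\gamma_j|<\alpha/2$ at every $\mathbf y(t_r)$, then $G_j+\alpha/2$ alternates strictly at $2^m+1>2JT$ points. This contradicts Lemma 2. By (2),
$$
\mathrm{Gap}(G)\ge c\alpha^2/J\ge(JT)^{-C}.\qquad∎
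$$

## E Proof of Theorem 3

The Euclidean projection onto ordered vectors is given by the max–min formula (Barlow et al., 1972):
$$
\mathrm{iso}(v)_j=\max_{a\le j}\min_{b\ge j}\frac{v_a+\dots+v_b}{b-a+1}.
$$
A maximum or minimum of two numbers takes three ReLU units, and passing one number through a layer takes two. Binary trees therefore compute $\mathrm{iso}$ with $2\lceil\log_2J\rceil$ layers of width at most $2J^3$. Another $2J$ units per layer carry $z=\mathbf B^T\mathbf y/n$.

Let $\chi$ be the largest eigenvalue of $\mathbf M$, and iterate
$$
\gamma^{(0)}=0,\qquad \gamma^{(k+1)}=\mathrm{iso}\big(\gamma^{(k)}-\chi^{-1}(\mathbf M\gamma^{(k)}-z)\big).
$$
The solution $\hat\gamma$ is a fixed point. Since $\mathrm{iso}$ is nonexpansive, (2) shows that each step contracts by the factor $1-c(d/J)^4$. Using (2) again, for $\mathbf y\in[-1,1]^n$,
$$
\frac1n\|\mathbf B(\gamma^{(k)}-\hat\gamma)\|_2^2\le Ce^{-ck(d/J)^4}\,\frac1n\|\mathbf B\hat\gamma\|_2^2\le Ce^{-ck(d/J)^4}.
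$$
Take $k=\lceil C(J/d)^4\log(1/\varepsilon)\rceil$. The iterate is already ordered, so the final sort leaves it unchanged. ∎

## F Proof of Corollary 1

Here $d=J$. If a generator with a continuous piecewise polynomial activation has gap at most $4\varepsilon$, Theorem 2 gives either $JT>2^{cJ}$ or $4\varepsilon\ge(JT)^{-C}$. Since $\varepsilon\ge2^{-J}$ and $JT\ge4$, both cases imply
$$
\log(JT)\ge c\log(1/\varepsilon). \tag{13}
$$
For ReLU generators, $\log(JT)\le CL\log J$, which gives the lower bound. Theorem 3 gives the upper bound, because $3J^3\le J^4$.

For the smooth activations we may assume $L\le J$. Each of them is $2$-Lipschitz and is analytic, with at most linear growth, in the strip $|\mathrm{Im}\,x|\le1$. Each also approaches an affine function at least exponentially fast at both ends of the real line.

Interpolate at Chebyshev points, including the endpoints, on the unit intervals within distance $C\log(1/\epsilon_0)$ of the origin, and continue with the asymptotic slopes. Chebyshev interpolants of analytic functions converge geometrically (Trefethen, 2013, Theorem 8.2). We thus obtain a continuous piecewise polynomial within $\epsilon_0$ of $\phi$ on $\mathbb R$, with $p,q\le C\log(1/\epsilon_0)$.

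Replace $\phi$ by this approximation. Each layer multiplies the sup-norm error by at most $2J^42^J$ and adds at most $\epsilon_0$. With $\epsilon_0=2^{-CJ^2}$, the outputs change by at most $2^{-J}$. Both the sort and $\mathbf B$ are nonexpansive in the sup norm, so the new generator has gap at most $(\sqrt\varepsilon+2^{-J})^2\le4\varepsilon$. It also has $\log(JT)\le CL^2\log J$, and (13) completes the proof. ∎

## G Proof of Theorem 4

The first inequality follows from (5), because $G(\mathbf Y)$ is ordered. For the second, we show that a typical sample can be made degenerate on a short block by a moderate change within that block. Constants in this section may also depend on $\kappa'$.

### G.1 Normalization

Put $\nu=\sigma\sqrt{J/n}\asymp1/J$, $\mathbf N=J\mathbf M$, and $Z=J\mathbf B^T\mathbf Y/(n\nu)$. The vector $Z$ is Gaussian with covariance $\mathbf N$. The eigenvalues of $\mathbf N$ lie in $[c,C]$, and $N_{jk}=0$ for $|j-k|>3$.

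The normalized fit $\gamma(Z)=\hat\gamma(\mathbf Y)/\nu=\Gamma(Z/J)$ is $C$-Lipschitz in $Z$, by strong convexity. It satisfies (3) with $(\mathbf N,Z)$ in place of $(\mathbf M,z)$, and $\eta$ now denotes the multipliers of that system.

Define $\gamma_j^0=\nu^{-1}f_0\big((\xi_{j-3}+\xi_{j-2}+\xi_{j-1})/3\big)$. Its increments lie in $[c,C]$, and $|\nu\,\mathbf b(x)^T\gamma^0-f_0(x)|\le C/J$ on $[0,1]$. Since $n\asymp J^3$, it follows that $\|\boldsymbol\mu-\nu\mathbf B\gamma^0\|_2^2\le CJ$. Hence $\|\mathbb EZ-\mathbf N\gamma^0\|_2^2\le CJ$. Note also that $\gamma(\mathbf N\gamma^0)=\gamma^0$.

A chi-square tail bound gives $\|Z-\mathbb EZ\|_2^2\le CJ$ with probability at least $1-e^{-J}$. On that event,
$$
\|\gamma(Z)-\gamma^0\|_2^2+\|\mathbf N\gamma(Z)-Z\|_2^2+\|\mathbf N^{-1}(Z-\mathbb EZ)\|_2^2\le C_2J. \tag{14}
$$

Applied to the original observations, (14) and (2) give $\sum_i(\hat y_i-f_0(x_i))^2\le CJ$ with probability tending to one. Since $J/n\to0$, the residual variance is then consistent. This proves Remark 2.

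### G.2 A good block

Let $m=\max\{m_0,\lceil\log_2(2JT)\rceil\}$ for a large constant $m_0$, and let $D=3\ell_0(m+1)+10$. If $JT\le2^{cJ}$ with $c$ small, then $D\le J$.

Take $\lfloor J/D\rfloor$ disjoint blocks of $D$ consecutive indices. When (14) holds, some block contributes at most $2C_2D$ to its left-hand side. So there is a fixed block $\Lambda=\{j_1,\dots,j_2\}$ for which this happens on an event $\mathcal E$ of probability at least $1/(2J)$.

Fix $Z\in\mathcal E$ and write $\gamma=\gamma(Z)$. On $\Lambda$, the vector $\gamma$ varies by at most $CD$. It is not constant there, since otherwise $\sum_{j\in\Lambda}(\gamma_j-\gamma_j^0)^2\ge cD^3>2C_2D$ for large $m_0$. Thus $\eta_j=0$ for some $j\in\Lambda$. Summing (3) and using the Cauchy–Schwarz inequality gives $0\le\eta_j\le CD$ for all $j\in\Lambda$.

Obtain $(\gamma',\eta')$ from $(\gamma,\eta)$ by setting
$$
\gamma_j'=\gamma_{j_1+3}\quad(j_1+3\le j\le j_2-3),\qquad \eta_j'=0\quad(j_1+4\le j\le j_2-2),
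$$
and leaving the other entries unchanged. The vector $\gamma'$ is ordered, and its increments have changed only where $\eta_j'=0$. So $(\gamma',\eta')$ solves (3) for the data
$$
Z_j'=(\mathbf N\gamma')_j-\eta_j'+\eta_{j+1}'.
$$
The difference $Z'-Z$ is supported on $\Lambda$ and has norm at most $CD^{3/2}$. Moreover, $Z'/J$ is degenerate on $\{j_1+3,\dots,j_2-3\}$, which has $3\ell_0(m+1)+4$ elements.

### G.3 The probability of an error

Apply Proposition 1 to $Z'/J$ with $\rho=1/J$, noting that $\ell=\ell_0$. We obtain successive points $Z^{(0)},\dots,Z^{(2^m)}$ on a line in the slice $Z+\mathbb R^\Lambda$, all within distance $1$ of $Z'$. At these points $\gamma_{j_*}(\cdot)$ is alternately at least $a$ and at most $a-\alpha$, where $\alpha=cJ^{-4}\theta^m$. Translating all the points by any $v\in\mathbb R^\Lambda$ with $\|v\|_2\le c\alpha$ changes these values by at most $\alpha/4$.

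Condition on the coordinates of $Z$ outside $\Lambda$. Condition also on the component of $\mathbf Y$ orthogonal to the columns of $\mathbf B$, which is independent of $Z$. Then $\mathbf Y$ is an affine function on the slice. Call a point of the slice *bad* if
$$
\|G(\mathbf Y)-\hat\gamma(\mathbf Y)\|_\infty\ge\nu\alpha/4.
$$
By Lemma 2 at the level $\nu(a-\alpha/2)$, for each such $v$ at least one point $Z^{(r)}+v$ is bad. The bad points within distance $CD^{3/2}$ of $Z$ therefore have $D$-dimensional volume at least
$$
\frac{(c\alpha/\sqrt D)^D}{2^m+1}\ge e^{-Cm^2},
$$
where we used $\log J\le m$ and $D\le Cm$.

The conditional law on the slice is Gaussian with precision matrix $(\mathbf N^{-1})_{\Lambda\Lambda}$, whose eigenvalues lie in $[c,C]$. Its mean differs from $Z_\Lambda$ by
$$
\{(\mathbf N^{-1})_{\Lambda\Lambda}\}^{-1}\big(\mathbf N^{-1}(Z-\mathbb EZ)\big)_\Lambda,
$$
which has norm at most $C\sqrt D$ because $Z\in\mathcal E$. The conditional density is thus at least $e^{-CD^3}$ within distance $CD^{3/2}$ of $Z$.

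Consequently, the bad points have conditional probability at least $e^{-Cm^3}$ on every slice that meets $\mathcal E$. Their unconditional probability is at least $e^{-Cm^3}/(2J)$. At a bad point, (2) gives $\mathrm{Gap}(G,\mathbf Y)\ge c\nu^2\alpha^2/J\ge e^{-Cm}$. Since $m\le C\log(JT)$,
$$
\mathbb E\,\mathrm{Gap}(G,\mathbf Y)\ge\exp\{-C\log^3(JT)\}.\qquad∎
$$
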